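# A Hybrid Halpern Type Proximal Point Algorithm with Nearly Optimal Deterministic Complexity for Every Degree of Compactness

Claude

*Autonomous unpublished manuscript*

**Abstract:** Halpern's iteration reduces the residual of a maximal monotone operator to $\varepsilon$ with $O(1/\varepsilon)$ evaluations of a fixed resolvent, and in general this order cannot be improved. We determine, up to logarithms, how much is gained when the resolvent is compact but the position of its range is unknown. Let $T$ be a resolvent, or any nonexpansive mapping of a Hilbert space, with a fixed point within a known distance $R$ of $u$. Let $d_n$ be the Kolmogorov widths of $T(B(u,5R))-u$. We combine Halpern type steps with moving half-spaces and reach residual $\varepsilon$ after $\min_n\{n+1+\sqrt{n+1}\,d_n/\varepsilon\}$ evaluations of $T$, up to a factor polylogarithmic in $R/\varepsilon$. The algorithm knows neither the widths nor the approximating subspaces, and its outputs converge strongly to the fixed point nearest to $u$. Only evaluations of $T$ are counted. In infinite dimensions we prove a matching lower bound, without logarithms, for deterministic methods and every nonincreasing sequence of width bounds. For widths of order $n^{-s}$, the optimal exponent of $1/\varepsilon$ is therefore $\min\{1,2/(2s+1)\}$.

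**Keywords:** Hybrid Halpern Type Algorithm, Maximal Monotone Operator, Compact Resolvent, Kolmogorov Width, Oracle Complexity, Strong Convergence

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space and let $M:\mathcal H\to2^{\mathcal H}$ be a maximal monotone operator whose zero set $S$ is nonempty. We write $J=(I+M)^{-1}$ for its resolvent, $P_C$ for the projection onto a closed convex set $C$, and $B(u,R)$ for a closed ball. Our problem is to find $x\in\mathcal H$ with

$$0\in M(x).\tag{1}$$

Accuracy is measured by the residual $\|x-Jx\|$, which is the norm of an element of $M(Jx)$.

Rockafellar [1] proved that the proximal point algorithm converges weakly to a solution of (1), and Güler [2] showed that strong convergence can fail. Strong convergence is restored by the anchor of Halpern [3], as in Yao and Noor [4]. Projections onto half-spaces produced by the resolvent were used by Solodov and Svaiter [5] and by Zhang [6].

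In 2020, Liu and Zhang [7] joined the two devices in the scheme

$$\begin{cases}y^k=(I+\lambda_kM)^{-1}(x^k+e^k),\\ C_k=\{z:\langle x^k-y^k+e^k,z-y^k\rangle\le0\},\\ x^{k+1}=\alpha_ku+\gamma_kx^k+\beta_kP_{C_k}\big(x^k-\rho_k(x^k-y^k)\big).\end{cases}\tag{2}$$

They studied its strong convergence to $P_S(u)$, and suggested from a numerical example that the projection accelerates it. The scheme (2) cannot itself support this suggestion. If $e^k=0$ and $\rho_k\in[0,1]$, the projected point lies on the outer normal to $C_k$ at $y^k$, so its projection is just $y^k$. The underlying question remains: *when, and by how much, can moving half-spaces accelerate a Halpern type method?*

Lieder [8] and Kim [9] obtained the residual $\operatorname{dist}(u,S)/(k+1)$ after $k$ evaluations of $J$. Park and Ryu [10] proved that no deterministic method has a better guarantee in high dimension. So any gain must come from a further property of the operator.

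In $\mathbb R^n$, Huang, Khachiyan and Sikorski [11] reached residual $\varepsilon$ by cutting planes with $O(n\log(1/\varepsilon))$ evaluations; see also [12]. Recently, faster rates were found for convex minimization and variational inequalities over small known sets such as the $\ell_1$ ball [13]-[15]. In these works the small space or set is given to the method. For linear equations such knowledge is unnecessary, since Krylov methods profit from compactness automatically [16]. We are not aware of a corresponding complexity theorem for nonlinear nonexpansive mappings.

We prove such a theorem. For a nonincreasing sequence $\omega=(\omega_n)_{n\ge0}$ of nonnegative numbers, put

$$\Phi_\omega(\varepsilon)=\min_{n\ge0}\Big\{n+1+\frac{\sqrt{n+1}\,\omega_n}{\varepsilon}\Big\}.\tag{3}$$

Suppose that a bound $R\ge\operatorname{dist}(u,S)$ is known, and let $d=(d_n)$ be the Kolmogorov widths of $J(B(u,5R))-u$. Theorem 3.2 gives one algorithm which reaches residual $\varepsilon$ with $\Phi_d(\varepsilon)$ evaluations, up to a polylogarithmic factor, and whose outputs converge strongly to $P_S(u)$. It needs no differentiability, strong monotonicity or error bound, and it applies to every nonexpansive mapping.

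Theorem 4.1 shows that, in infinite dimensions, every deterministic method needs more than $\Phi_\omega(\varepsilon)/6-2$ evaluations on some resolvent whose widths are bounded by $\omega$. In particular, on the class of resolvents with widths $O(n^{-s})$, the Halpern order can be improved if and only if $s>1/2$.

## 2. Preliminaries

A mapping $J:\mathcal H\to\mathcal H$ is the resolvent of a maximal monotone operator if and only if it is firmly nonexpansive, that is,

$$\langle Jx-Jx',x-x'\rangle\ge\|Jx-Jx'\|^2\quad\text{for all }x,x'.$$

Its fixed points are then the zeros of the operator. If $T$ is nonexpansive, then $I-T$ is monotone. See [17] for these facts.

The *Kolmogorov widths* of a bounded set $K\subset\mathcal H$ are

$$d_n(K)=\inf_{\dim E\le n}\ \sup_{y\in K}\operatorname{dist}(y,E),\qquad n\ge0,$$

where $E$ runs over linear subspaces. They tend to zero exactly when $K$ is relatively compact.

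A *polyhedron* is an intersection of finitely many closed half-spaces. Fix $c\in\mathcal H$ and $\tau>0$. For a polyhedron $D$, let $\xi$ be a standard Gaussian vector in a finite-dimensional subspace containing the normals of $D$, and define

$$\gamma(D)=\mathbb P(c+\tau\xi\in D),\qquad p(D)=\mathbb E[c+\tau\xi\mid c+\tau\xi\in D].\tag{4}$$

The *centroid* $p(D)$ is defined when $\gamma(D)>0$. Neither quantity depends on the subspace, because the component of $\xi$ orthogonal to the normals is centered and independent of the event. The following properties are known.

- **(P1)** (Grünbaum's inequality for log-concave measures [18].) If $f\ne0$ and $D'=D\cap\{z:\langle f,z-p(D)\rangle\le0\}$, then $e^{-1}\le\gamma(D')/\gamma(D)\le1-e^{-1}$.
- **(P2)** (Brascamp and Lieb [19].) For a Gaussian vector of covariance $\tau^2I$ conditioned on a convex set of positive measure, the variance of $\langle h,\cdot\rangle$ is at most $\tau^2\|h\|^2$.
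- **(P3)** (Šidák [20].) For finitely many vectors $h_i$ and numbers $t_i>0$, we have $\mathbb P(|\langle h_i,\xi\rangle|\le t_i\ \forall i)\ge\prod_i\mathbb P(|\langle h_i,\xi\rangle|\le t_i)$.
- **(P4)** If $A=-A$ is a Borel set and $h$ is a vector, both in the space of $\xi$, then $\mathbb P(\xi\in A+h)=e^{-\|h\|^2/2}\,\mathbb E[1_A(\xi)\cosh\langle h,\xi\rangle]\ge e^{-\|h\|^2/2}\,\mathbb P(\xi\in A)$.

A standard normal variable $g$ satisfies $\mathbb P(|g|\le2)\ge0.95$, and $\mathbb P(|g|\le\beta)\ge\beta/2$ for $0<\beta\le1$.

**Lemma 2.1.** ([3], [21]) Let $T:\mathcal H\to\mathcal H$ be nonexpansive with nonempty fixed point set $S$. For $t\in(0,1)$, let $b_t$ be the solution of $b_t=tu+(1-t)Tb_t$. Then $b_t\to P_S(u)$ strongly as $t\to0$.

**Lemma 2.2.** If $D'\subset D$ are polyhedra with $\gamma(D')>0$, then

$$\|p(D')-p(D)\|^2\le2\tau^2\ln\frac{\gamma(D)}{\gamma(D')}.$$

*Proof.* Let $h=p(D')-p(D)$, let $X$ be $c+\tau\xi$ conditioned on $D$, and put $\varphi(t)=\ln\mathbb E\,e^{t\langle h,X-p(D)\rangle}$. Then $\varphi(0)=\varphi'(0)=0$. The number $\varphi''(t)$ is the variance of $\langle h,\cdot\rangle$ under a translated Gaussian conditioned on $D$, so (P2) gives $\varphi(t)\le t^2\tau^2\|h\|^2/2$. Restricting the expectation to $D'$ and using Jensen's inequality gives

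$$\varphi(t)\ge t\|h\|^2-\ln\big(\gamma(D)/\gamma(D')\big).$$

Take $t=\tau^{-2}$. ◇

The next lemma is a form of the determinant estimate of DeVore, Petrova and Wojtaszczyk [22].

**Lemma 2.3.** Let $m\ge1$, $\sigma>0$, and let $E$ be a subspace with $\dim E\le n$. Suppose that, for $1\le t\le m$,

$$\|y_t\|\le5,\qquad\operatorname{dist}(y_t,E)\le\sigma/2,\qquad\operatorname{dist}(y_t,\operatorname{span}\{y_1,\dots,y_{t-1}\})>\sigma.$$

Then $m\le2n\log_2(10/\sigma)$.

*Proof.* The conditions on $y_1$ force $\sigma<5$ and $n\ge1$, so we may assume $m>n$. The Gram determinant of the $y_t$ exceeds $\sigma^{2m}$. The eigenvalues of the Gram matrix have sum at most $25m$. By the Eckart–Young theorem, the smallest $m-n$ of them have sum at most $m\sigma^2/4$. The arithmetic-geometric mean inequality now gives

$$\sigma^{2m}\le\Big(\frac{25m}{n}\Big)^n\Big(\frac{m\sigma^2}{4(m-n)}\Big)^{m-n}\le2^m\,25^n\Big(\frac{\sigma^2}{4}\Big)^{m-n}.$$

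Hence $2^m\le(10/\sigma)^{2n}$. ◇

## 3. Algorithm and Convergence

In this section $T:\mathcal H\to\mathcal H$ is nonexpansive, $S$ is its fixed point set, and $\operatorname{dist}(u,S)\le R$. Problem (1) is the case $T=J$. After a translation and a dilation we may assume that $u=0$ and $R=1$. Fix $z^*\in S$ with $\|z^*\|\le1$.

For a tolerance $\varepsilon\in(0,1]$, put $L=20+\lceil\log_2(1/\varepsilon)\rceil$. Since $1/\varepsilon\le2^{L-20}$ and $L^{5/2}\le128(e/2)^L$ for $L\ge20$, we have

$$2^{13}L^{5/2}/\varepsilon\le e^L.\tag{5}$$

For a positive integer $\lambda$, let $W(x)=w^{\lambda L}$ be the result of the Halpern type iteration

$$w^0=x,\qquad w^{t+1}=\tfrac1\lambda x+\big(1-\tfrac1\lambda\big)Tw^t.\tag{6}$$

**Algorithm 3.1.** List the pairs $(\lambda,N)\in\{1,2,4,\dots\}^2$ in order of nondecreasing product $\lambda N$.

*Step 1 (new trial).* Take the next pair $(\lambda,N)$. Set $j=0$, $c_0=u_0=0$ and

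$$\mu_0=\frac{\lambda\varepsilon}{8},\qquad r=\frac{\mu_0}{4L^2},\qquad\sigma=\frac{r\sqrt N}{10\sqrt L}=\frac{\lambda\varepsilon\sqrt N}{320L^{5/2}}.\tag{7}$$

*Step 2 (stage $j$).* Set $\rho_j=2^{-j}$, $\mu_j=2^j\mu_0$, $V=\operatorname{span}\{c_j,u_j\}$, $D_0=\mathcal H$ and $i=0$. Throughout the stage, use (4) with $c=c_j$ and $\tau=2\rho_j/\sqrt N$.

*Step 3.* Compute $p_i=p(D_i)$. If $8L$ divides $i$, replace $V$ by $V+\mathbb Rp_i$.

*Step 4.* Compute

$$x=P_V(p_i),\qquad y=T(W(x)).$$

If $\operatorname{dist}(y,V)>\sigma$, call this a *rejection*, replace $V$ by $V+\mathbb Ry$, and repeat Step 4. At the $N$-th rejection of the stage, go to Step 1 instead.

*Step 5.* Set $x_i=x$ and

$$f_i=x-y+\mu_j(x-u_j),\qquad D_{i+1}=D_i\cap\{z:\langle f_i,z-p_i\rangle\le0\}.$$

Increase $i$ by one. If $i<N$, go to Step 3.

*Step 6.* Look for weights $a_0,\dots,a_{N-1}\ge0$ with sum $1$ such that

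$$\sum_ia_i\langle f_i,x_i-c_j\rangle+\rho_j\Big\|\sum_ia_if_i\Big\|\le r\rho_j.\tag{8}$$

If there are none, go to Step 1. Otherwise the stage is *completed*. Take the admissible weights of least Euclidean norm and set

$$c_{j+1}=\sum_ia_ix_i,\qquad u_{j+1}=\tfrac12(u_j+c_{j+1}).$$

Increase $j$ by one. If $j<L$, go to Step 2. If $j=L$, stop and output $x_\varepsilon=W(c_L)$.

**Remark 3.1.**

(1) When $T=J$, the point $y$ in Step 4 approximates $(I+\lambda M)^{-1}x$. Up to this error, $f_i$ is the normal of the half-space $C_k$ in (2), tilted by an anchor term. All half-spaces of a stage are retained.

(2) The left side of (8) is the maximum of $\sum_ia_i\langle f_i,x_i-z\rangle$ over $z\in B(c_j,\rho_j)$.

(3) Cuts through centroids go back to Levin [23] and Newman [24], and were used with log-concave measures in [25]. Doubling $\mu_j$ while moving the anchor is the recursive regularization of Allen-Zhu [26]. The new element is the subspace $V$, which is learned from the values of $T$ and receives only one centroid in every $8L$ cuts. Its dimension then grows slowly enough for a volume argument, while the centroid always stays close to it.

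For the analysis, let $w(x)$ be the unique solution of $w=\frac1\lambda x+(1-\frac1\lambda)Tw$. The mapping $w$ is nonexpansive and fixes $z^*$, and so the same holds for $Y=T\circ w$. Hence $G=I-Y$ is monotone and $2$-Lipschitz, and

$$w(x)-Tw(x)=\tfrac1\lambda G(x).\tag{9}$$

Put $G_j(x)=G(x)+\mu_j(x-u_j)$. This operator is $\mu_j$-strongly monotone. It has a unique zero $z_j$, namely the fixed point of the contraction $(Y+\mu_ju_j)/(1+\mu_j)$.

**Theorem 3.1.** In every trial which reaches stage $j$, the following statements hold.

(1) $\|z_j-c_j\|\le\rho_j$ and $\|G(z_j)\|=\mu_j\|z_j-u_j\|\le4\mu_0$.

(2) Every pair $x,y$ computed in Step 4 satisfies

$$\|x-c_j\|\le3\rho_j,\quad\|x\|\le3,\quad y\in T(B(0,5)),\quad\|y\|\le5,\quad\|y-Yx\|\le\delta:=\frac{\varepsilon}{16L}.$$

Moreover, $\|f_i\|\le8+\lambda\varepsilon$.

(3) If the stage is completed, then $\|c_{j+1}-z_j\|\le\rho_j/L$ and $\|c_{j+1}-z_0\|\le2/L$.

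*Proof.* We use induction on $j$.

(1) The monotonicity of $G$ gives $\langle-\mu_0z_0,z_0-z^*\rangle\ge0$, so $\|z_0\|\le1$. For $l<j$ we have $G_{l+1}(x)=G_l(x)+\mu_l(x-c_{l+1})$. The monotonicity of $G_l$ therefore gives $\langle c_{l+1}-z_{l+1},z_{l+1}-z_l\rangle\ge0$. By statement (3) for stage $l$,

$$\|z_{l+1}-c_{l+1}\|^2+\|z_{l+1}-z_l\|^2\le\|c_{l+1}-z_l\|^2\le\rho_l^2/L^2.\tag{10}$$

Thus $\|z_j-c_j\|\le\rho_j$. Summing the steps in (10) gives $\|z_j\|\le2$ and $\|z_j-c_{l+1}\|\le2\rho_l/L$ for $l<j$. Since $\mu_l\rho_l=\mu_0$ and $j<L$,

$$\mu_j\|z_j-u_j\|=\Big\|\mu_0z_j+\sum_{l<j}\mu_l(z_j-c_{l+1})\Big\|\le2\mu_0+\frac{2j}{L}\mu_0\le4\mu_0.$$

(2) By (P1), $\gamma(D_{i+1})\ge\gamma(D_i)/e$, and this also holds when $f_i=0$. So all centroids exist, and Lemma 2.2 gives

$$\|p_i-p_{i'}\|\le\tau\sqrt{2|i-i'|}.\tag{11}$$

As $p_0=c_j\in V$, we get $\|x-c_j\|\le\|p_i-p_0\|\le\tau\sqrt{2N}\le3\rho_j$. Hence $\|x\|\le3$ for $j=0$, and $\|x\|\le1+2/L+3/2\le3$ for $j\ge1$.

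For any $x$ with $\|x\|\le3$, the iterates (6), their limit $w(x)$ and their images under $T$ lie in $B(z^*,4)\subset B(0,5)$. The iteration contracts by the factor $1-1/\lambda$, so (5) gives

$$\|W(x)-w(x)\|\le8e^{-L}\le\delta.\tag{12}$$

This proves the statements on $y$. Finally, by (1),

$$\|f_i\|\le\|x-y\|+\mu_j\|x-z_j\|+\mu_j\|z_j-u_j\|\le8+4\mu_0+4\mu_0=8+\lambda\varepsilon.$$

(3) We have $\|f_i-G_j(x_i)\|\le\delta$. By strong monotonicity,

$$\langle f_i,x_i-z_j\rangle\ge\mu_j\|x_i-z_j\|^2-\delta\|x_i-z_j\|\ge\frac{\mu_j}{2}\|x_i-z_j\|^2-\frac{\delta^2}{2\mu_j}.$$

Average with the weights $a_i$. Since $z_j\in B(c_j,\rho_j)$, the averaged left side is at most $r\rho_j$ by (8). Convexity and $\delta\le\mu_0/(2L)$ yield

$$\|c_{j+1}-z_j\|^2\le\frac{2r\rho_j}{\mu_j}+\frac{\delta^2}{\mu_j^2}\le\frac{\rho_j^2}{2L^2}+\frac{\rho_j^2}{4L^2}\le\frac{\rho_j^2}{L^2}.$$

Together with (10), this gives $\|c_{j+1}-z_0\|\le\sum_{l\le j}\rho_l/L\le2/L$. ◇

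Theorem 3.1 makes no use of compactness. The widths $d_n=d_n(T(B(0,5)))$ decide only how early a trial succeeds.

**Lemma 3.1.** Suppose that, for some $n\ge0$,

$$N\ge24(n+1)L^2\qquad\text{and}\qquad d_n<\sigma/2.\tag{13}$$

Then the trial $(\lambda,N)$ completes all of its stages.

*Proof.* Consider stage $j$. We first bound the dimension of $V$. By Theorem 3.1(2), the rejected points $y$, if there are any, satisfy the assumptions of Lemma 2.3. By (5) and (7), $10/\sigma\le e^L$. So there are at most $3nL<N$ rejections, and Step 6 is reached. Let $\bar V$ be the last value of $V$ in the stage. Its dimension $\nu$ satisfies

$$\nu\le2+3nL+\frac{N}{8L}\le\frac{N}{4L}.\tag{14}$$

Suppose that (8) has no solution. By Remark 3.1(2) and the minimax theorem, there is $z\in B(c_j,\rho_j)$ such that

$$\langle f_i,x_i-z\rangle>r\rho_j=5\sqrt L\,\sigma\tau\qquad(0\le i<N).\tag{15}$$

In particular all $f_i$ are nonzero, and (P1) gives

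$$\gamma(D_N)\le(1-e^{-1})^N.\tag{16}$$

Next we transfer (15) from $x_i$ to $p_i$. Let $V_i$ be the value of $V$ when $f_i$ is defined. It contains $x_i$ and $u_j$, and the accepted point $y$ is within $\sigma$ of it. Hence $\operatorname{dist}(f_i,V_i)\le\sigma$.

The subspace $V_i$ also contains some $p_{i'}$ with $0\le i-i'<8L$. By (11),

$$\|p_i-x_i\|=\operatorname{dist}(p_i,V_i)\le4\sqrt L\,\tau.$$

Since $p_i-x_i$ is orthogonal to $V_i$, we obtain $|\langle f_i,p_i-x_i\rangle|\le4\sqrt L\,\sigma\tau$. Thus (15) implies

$$\langle f_i,p_i-z\rangle>\sqrt L\,\sigma\tau\ge3\sigma\tau.\tag{17}$$

We now bound $\gamma(D_N)$ from below. Put

$$\beta=\frac{\sigma}{(8+\lambda\varepsilon)\sqrt N}=\frac{\lambda\varepsilon}{320L^{5/2}(8+\lambda\varepsilon)}.$$

Then $\varepsilon/(2880L^{5/2})\le\beta\le1$, so $\beta/2\ge e^{-L}$ by (5). Let $v_1,\dots,v_\nu$ be an orthonormal basis of $\bar V$, and put $h_i=f_i-P_{\bar V}f_i$. Since $V_i\subset\bar V$, we have $\|h_i\|\le\sigma$.

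Let $\xi$ be a standard Gaussian vector in the span $E$ of $\bar V$, $z$ and the $f_i$. Define the symmetric set

$$A=\{q\in E:\ |\langle v_l,q\rangle|\le\beta\ \ (1\le l\le\nu),\quad|\langle h_i,q\rangle|\le2\sigma\ \ (0\le i<N)\}.$$

By (P3) and (14),

$$\mathbb P(\xi\in A)\ge(\beta/2)^\nu(0.95)^N\ge e^{-N/4}(0.95)^N.$$

For $q\in A$ we have $\langle f_i,q\rangle\le(8+\lambda\varepsilon)\beta\sqrt\nu+2\sigma\le3\sigma$. So (17) shows that $z+\tau A\subset D_N$. Apply (P4) with $h=(z-c_j)/\tau$, for which $\|h\|^2\le N/4$. This gives

$$\gamma(D_N)\ge e^{-N/8}e^{-N/4}(0.95)^N.$$

But $0.95\,e^{-3/8}>0.65>1-e^{-1}$, which contradicts (16). ◇

We state the main theorem without the normalization of $u$ and $R$.

**Theorem 3.2.** Let $T:\mathcal H\to\mathcal H$ be nonexpansive with nonempty fixed point set $S$. Let $\operatorname{dist}(u,S)\le R$ and $0<\varepsilon\le R$, and put

$$L=20+\lceil\log_2(R/\varepsilon)\rceil,\qquad d_n=d_n\big(T(B(u,5R))-u\big).$$

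Then Algorithm 3.1, which uses only $u$, $R$, $\varepsilon$ and values of $T$, has the following properties.

(1) It stops after at most $CL^7\Phi_d(\varepsilon)$ evaluations of $T$, where $C$ is an absolute constant.

(2) Its output satisfies $\|x_\varepsilon-Tx_\varepsilon\|\le\varepsilon$.

(3) As $\varepsilon\to0$, $x_\varepsilon$ converges strongly to $P_S(u)$, whether or not $d_n\to0$.

*Proof.* Assume again that $u=0$ and $R=1$.

(1) Let $n$ attain the minimum defining $\Phi_d(\varepsilon)$. Let $N$ be the least power of two with $N\ge24(n+1)L^2$. Let $\lambda\ge1$ be the least power of two with

$$\lambda\sqrt N>640L^{5/2}d_n/\varepsilon.$$

Then (13) holds, so the algorithm stops at this trial or earlier. Write $\lambda N=2^Q$. With absolute constants $C_1,C_2$, we have

$$2^Q\le N+1280L^{5/2}\sqrt N\,d_n/\varepsilon\le C_1L^{7/2}\Phi_d(\varepsilon).$$

Also $d_0\le7$, so $\Phi_d(\varepsilon)\le8/\varepsilon$ and $Q+1\le C_2L$.

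A trial $(\lambda',N')$ has at most $L$ stages. Each stage performs Step 4 at most $2N'$ times, at a cost of $\lambda'L+1$ evaluations each. Including the output, the trial costs at most $5L^2\lambda'N'$ evaluations. There are $q+1$ pairs with product $2^q$. The total is therefore at most

$$5L^2\sum_{q=0}^Q(q+1)2^q\le10L^2(Q+1)2^Q\le CL^7\Phi_d(\varepsilon).$$

(2) Consider the trial that produces the output. By Theorem 3.1,

$$\|G(c_L)\|\le\|G(z_{L-1})\|+2\|c_L-z_{L-1}\|\le\frac{\lambda\varepsilon}{2}+\frac\varepsilon4.$$

By (9), the residual of $w(c_L)$ is at most $3\varepsilon/4$. Since $\|c_L\|\le3$, estimate (12) applies, and the residual of $x_\varepsilon$ is at most $3\varepsilon/4+2\delta\le\varepsilon$.

(3) The equation $G_0(z_0)=0$ reads $z_0=Tw(z_0)/(1+\mu_0)$. Substituting it into the definition of $w(z_0)$ gives

$$w(z_0)=(1-t)Tw(z_0),\qquad t=\frac{\mu_0}{\lambda(1+\mu_0)}\in(0,\varepsilon/8].$$

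So $w(z_0)$ is the point $b_t$ of Lemma 2.1. By (12) and Theorem 3.1(3),

$$\|x_\varepsilon-b_t\|\le\delta+\|c_L-z_0\|\le3/L.$$

As $\varepsilon\to0$, we have $L\to\infty$ and $t\to0$. Lemma 2.1 finishes the proof. ◇

**Theorem 3.3.** Let $M$ be maximal monotone with $\operatorname{dist}(u,S)\le R$. Suppose that $d_n(J(B(u,5R))-u)\le A(n+1)^{-s}$ for all $n$, where $A>0$ and $s>1/2$. For $0<\varepsilon\le R$, and without knowledge of $A$ or $s$, one can find $y_\varepsilon$ and $v_\varepsilon\in M(y_\varepsilon)$ with $\|v_\varepsilon\|\le\varepsilon$ in

$$O\Big(L^7\big(1+(A/\varepsilon)^{2/(2s+1)}\big)\Big)$$

evaluations of $J$. Moreover, $y_\varepsilon\to P_S(u)$ strongly as $\varepsilon\to0$.

*Proof.* Apply Theorem 3.2 to $T=J$, and put $y_\varepsilon=Jx_\varepsilon$ and $v_\varepsilon=x_\varepsilon-y_\varepsilon$. The choice $n+1=\lceil(A/\varepsilon)^{2/(2s+1)}\rceil$ gives $\Phi_d(\varepsilon)\le2(n+1)$. ◇

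## 4. Worst-Case Example

We now show that the function (3) cannot be improved. The example starts from a shift, as in [10], and uses a resisting oracle in the manner of Nemirovski and Yudin [27]. The additional task is to confine the range of the resolvent to a set with small widths, while each evaluation still reveals only one coordinate.

Fix $m\ge2$ and $a>0$, and let

$$K=\{y\in\mathbb R^m:a\ge y_1\ge\dots\ge y_m\ge0\}.$$

The vertices of $K$ are the points $q^l=(a,\dots,a,0,\dots,0)$ with $l$ nonzero entries, $0\le l\le m$. For $y\in\mathbb R^m$, define

$$w_0=a,\qquad w_i=2y_i-w_{i-1}\quad(1\le i\le m),$$

and put $w=(w_1,\dots,w_m)$ and $F(y)=w-y$. Then $y_i=(w_i+w_{i-1})/2$ and $F(y)_i=(w_i-w_{i-1})/2$. A telescoping sum gives

$$\langle F(y)-F(y'),y-y'\rangle=\tfrac14(w_m-w'_m)^2.\tag{18}$$

So $F$ is affine and monotone. At $y=q^m$, all $w_i$ equal $a$ and $F(y)=0$.

The sum of $F$ and the normal cone of $K$ is therefore maximal monotone, and $q^m$ is one of its zeros. Let $\hat J$ be its resolvent. The point $y=\hat J(x)$ is characterized by

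$$y\in K,\qquad\langle w-x,q-y\rangle\ge0\quad\text{for all }q\in K.\tag{19}$$

**Lemma 4.1.** Let $x\in\mathbb R^m$ and $y=\hat J(x)$.

(1) If $j\ge0$ and $x_i=0$ for all $i>j$, then $y_i=0$ for all $i>j+1$.

(2) If $y_m=0$, then $\|x-y\|\ge a/(4\sqrt m)$.

(3) $d_n(K)\le a\sqrt{m/(n+1)}$ for all $n$, and $d_n(K)=0$ for $n\ge m$.

*Proof.* (1) Suppose that the last index $l$ with $y_l>0$ satisfies $l\ge j+2$. Subtract $y_l$ from the coordinates $l-1$ and $l$ of $y$. The resulting point $q$ lies in $K$, and

$$\langle w-x,q-y\rangle=-y_l(w_{l-1}+w_l)=-2y_l^2<0.$$

This contradicts (19).

(2) Take $q=(a,\dots,a,a/2)\in K$. By (19), by (18) with $y'=q^m$, and because $F(y)_m=w_m$,

$$\langle x-y,y-q\rangle\ge\langle F(y),y-q\rangle=\tfrac14(w_m-a)^2+\tfrac a2w_m=\tfrac14(w_m^2+a^2).$$

Since $\|y-q\|\le a\sqrt m$, the claim follows.

(3) Let $b=\lfloor m/(n+1)\rfloor+1$. At most $n$ positive multiples of $b$ do not exceed $m$. Let $E$ be the span of the corresponding vertices. Each vertex $q^l$ is within $a\sqrt{b-1}$ of $q^{b\lfloor l/b\rfloor}\in E$. By convexity, all of $K$ is within this distance of $E$. The last assertion is clear. ◇

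A *deterministic method* chooses each evaluation point, and finally its output, as an arbitrary function of the previous answers. It may depend on $\omega$ and $\varepsilon$.

**Theorem 4.1.** Let $\mathcal H$ be infinite-dimensional, let $\omega$ be nonincreasing and nonnegative, and let $\varepsilon>0$. Let $k$ be an integer with $0\le k\le\Phi_\omega(\varepsilon)/6-2$. For every deterministic method that evaluates $J$ at most $k$ times, there is a maximal monotone operator $M$ with $S\ne\emptyset$ such that

$$d_n(J(\mathcal H))\le\omega_n\quad\text{for all }n\ge0,\tag{20}$$

and such that the output $x$ satisfies $\|x-Jx\|>\varepsilon$.

*Proof.* Put $m=k+2$ and $a=5\varepsilon\sqrt m$. We may assume that the method makes exactly $k$ evaluations, at $x^1,\dots,x^k$, and outputs $x^{k+1}$.

We choose orthonormal vectors $e_1,\dots,e_m$ as the method runs. When $x^i$ is announced, choose $e_i$ orthogonal to $x^1,\dots,x^i$ and to $e_1,\dots,e_{i-1}$. Put

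$$\hat x^i=(\langle x^i,e_1\rangle,\dots,\langle x^i,e_{i-1}\rangle,0,\dots,0)\in\mathbb R^m.$$

For $i\le k$, give the answer $\sum_{l\le i}\hat J(\hat x^i)_l\,e_l$. At the end, choose $e_m$ orthogonal to all the $x^i$ and to the earlier $e_i$.

Define the isometry $U:\mathbb R^m\to\mathcal H$ by $Uy=\sum_ly_le_l$, and put $J=U\hat JU^*$. This mapping is firmly nonexpansive and fixes $Uq^m$. Hence it is the resolvent of a maximal monotone operator with a zero.

By construction, $U^*x^i=\hat x^i$. Lemma 4.1(1) shows that the answers given are the true values $Jx^i$. It also shows that $\hat J(\hat x^{k+1})_m=0$. By Lemma 4.1(2),

$$\|x^{k+1}-Jx^{k+1}\|\ge\|\hat x^{k+1}-\hat J(\hat x^{k+1})\|\ge5\varepsilon/4.$$

It remains to check (20). We have $J(\mathcal H)\subset U(K)$, so the widths vanish for $n\ge m$. For $n<m$, the inequality $\Phi_\omega(\varepsilon)\ge6m$ gives

$$\sqrt{n+1}\,\omega_n/\varepsilon\ge6m-(n+1)\ge5m.$$

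By Lemma 4.1(3), $d_n(J(\mathcal H))\le5\varepsilon m/\sqrt{n+1}\le\omega_n$. ◇

**Corollary 4.1.** Let $\mathcal H$ be infinite-dimensional, let $\omega$ be nonincreasing and nonnegative with $\omega_0=1$, and let $0<\varepsilon\le1$. Let $\mathcal N_\omega(\varepsilon)$ be the least number of evaluations with which a deterministic method guarantees residual at most $\varepsilon$ for all maximal monotone operators that have a zero and satisfy (20). Then

$$\tfrac16\Phi_\omega(\varepsilon)-2<\mathcal N_\omega(\varepsilon)\le\min\big\{CL^7\Phi_\omega(\varepsilon),\ \lceil1/\varepsilon\rceil\big\}.$$

*Proof.* The lower bound is Theorem 4.1. Since $S\subset J(\mathcal H)\subset B(0,1)$, we may take $u=0$ and $R=1$. The two upper bounds then follow from Theorem 3.2 and from the residual bound $1/(k+1)$ of [8], [9]. ◇

Table 1 lists some values of (3). The implied constants may depend on $s$ and $\theta$.

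**Table 1.** *The complexity as $\varepsilon\to0$, up to the logarithmic factor in Corollary 4.1.*

| Width bounds $\omega_n$ | Order of $\Phi_\omega(\varepsilon)$ |
|---|---|
| $(n+1)^{-s}$, $0\le s\le1/2$ | $\varepsilon^{-1}$ |
| $(n+1)^{-s}$, $s>1/2$ | $\varepsilon^{-2/(2s+1)}$ |
| $\exp(-n^\theta)$, $\theta>0$ | $(\ln(1/\varepsilon))^{1/\theta}$ |
| $1$ for $n<n_0$, and $\eta\in[0,1]$ for $n\ge n_0\ge1$ | $\min\{\varepsilon^{-1},\ n_0+\sqrt{n_0}\,\eta/\varepsilon\}$ |

**Remark 4.1.**

(1) In the first row there is no logarithmic gap. Halpern's iteration already has the optimal order there, even when the resolvent is compact.

(2) Let $\mathcal H=L^2$ on the $\ell$-dimensional torus, and suppose that $J$ maps bounded sets into bounded subsets of the Sobolev space $H^\kappa$. Truncation of Fourier series gives $d_n=O(n^{-\kappa/\ell})$. For $\kappa>\ell/2$, Theorem 3.3 gives the exponent $2\ell/(\ell+2\kappa)<1$. For $\kappa=2$ and $\ell=1,2,3$, the exponents are $2/5$, $2/3$ and $6/7$. These are upper bounds only, since Theorem 4.1 does not apply to methods that are told the approximating subspaces.

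## 5. Conclusions

We have shown that moving half-spaces accelerate Halpern type iterations on sufficiently compact nonexpansive mappings, while strong convergence to the nearest solution is preserved. For every nonincreasing sequence of width bounds, the function (3) gives the deterministic complexity in infinite dimensions up to a polylogarithmic factor. One algorithm attains all of these bounds, given only a bound on the distance from the anchor to the solution set. For widths of order $n^{-s}$, acceleration is possible exactly when $s>1/2$.

The results count evaluations of one fixed mapping. They do not count the finite-dimensional work of computing centroids and solving (8), and we have not optimized the constants or the power of $L$. The exact logarithmic factor, a cheaper substitute for the centroid, and the complexity of randomized methods are left open.

## References

[1] R. T. Rockafellar, Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.*, 14 (1976), 877-898.

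[2] O. Güler, On the convergence of the proximal point algorithm for convex minimization, *SIAM J. Control Optim.*, 29 (1991), 403-419.

[3] B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.*, 73 (1967), 957-961.

[4] Y. Yao, M. A. Noor, On convergence criteria of generalized proximal point algorithms, *J. Comput. Appl. Math.*, 217 (2008), 46-55.

[5] M. V. Solodov, B. F. Svaiter, A hybrid projection-proximal point algorithm, *J. Convex Anal.*, 6 (1999), 59-70.

[6] Q. B. Zhang, A modified proximal point algorithm with errors for approximating solution of the general variational inclusion, *Oper. Res. Lett.*, 40 (2012), 564-567.

[7] L. Liu, Q. B. Zhang, Strong convergence of the hybrid Halpern type proximal point algorithm, *Applied and Computational Mathematics*, 9 (6) (2020), 187-194.

[8] F. Lieder, On the convergence rate of the Halpern-iteration, *Optim. Lett.*, 15 (2021), 405-418.

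[9] D. Kim, Accelerated proximal point method for maximally monotone operators, *Math. Program.*, 190 (2021), 57-87.

[10] J. Park, E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, *Proc. 39th International Conference on Machine Learning*, 2022.

[11] Z. Huang, L. Khachiyan, K. Sikorski, Approximating fixed points of weakly contracting mappings, *J. Complexity*, 15 (1999), 200-213.

[12] A. Soleymani, G. Farina, P. Jaillet, Resolvent ellipsoid for Minty set inclusions, arXiv:2611.11691 (2026).

[13] B. Bullins, C. Guzmán, D. Martínez-Rubio, M. Molina, The first-order oracle complexity of Lipschitz convex optimization in nondual settings, arXiv:2609.20687 (2026).

[14] D. Martínez-Rubio, C. Guzmán, Stable movement for nondual Lipschitz convex optimization: efficiency and nearly optimal oracle rates, arXiv:2609.20701 (2026).

[15] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, D. Dvinskikh, The complexity of convex optimization with mismatched geometry, arXiv:2609.32910 (2026).

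[16] I. Moret, A note on the superlinear convergence of GMRES, *SIAM J. Numer. Anal.*, 34 (1997), 513-516.

[17] H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[18] L. Lovász, S. Vempala, The geometry of logconcave functions and sampling algorithms, *Random Structures Algorithms*, 30 (2007), 307-358.

[19] H. J. Brascamp, E. H. Lieb, On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, *J. Funct. Anal.*, 22 (1976), 366-389.

[20] Z. Šidák, Rectangular confidence regions for the means of multivariate normal distributions, *J. Amer. Statist. Assoc.*, 62 (1967), 626-633.

[21] F. E. Browder, Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces, *Arch. Rational Mech. Anal.*, 24 (1967), 82-90.

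[22] R. DeVore, G. Petrova, P. Wojtaszczyk, Greedy algorithms for reduced bases in Banach spaces, *Constr. Approx.*, 37 (2013), 455-466.

[23] A. Yu. Levin, On an algorithm for the minimization of convex functions, *Soviet Math. Dokl.*, 6 (1965), 286-290.

[24] D. J. Newman, Location of the maximum on unimodal surfaces, *J. ACM*, 12 (1965), 395-398.

[25] R. Gilad-Bachrach, A. Navot, N. Tishby, Bayes and Tukey meet at the center point, *Proc. 17th Conference on Learning Theory*, 2004.

[26] Z. Allen-Zhu, How to make the gradients small stochastically: even faster convex and nonconvex SGD, *Advances in Neural Information Processing Systems*, 31 (2018).

[27] A. S. Nemirovski, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
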